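# Slutsky Conditions for Evidence Accumulation: A Local Characterization of Optimal Stopping from Choice Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of rational inattention are often applied to decision makers who only decide how long to watch a given stream of evidence. This paper determines, apart from boundary cases, what that narrower hypothesis implies locally for choices. The evidence process and the additive cost of time are unknown, and response times are unobserved. We show that the Jacobian of the joint distribution of states and actions with respect to payoffs lies in an explicit cone, which is strictly smaller than the positive semidefinite cone of rational inattention. Conversely, take smooth choice data with full support, strictly optimal actions, and a symmetric Jacobian in the interior of this cone. Such data are reproduced exactly on a neighborhood by a Wald problem with a constant sampling cost and at most three samples, i.i.d. given the state and a nuisance parameter. The converse cannot be made global. With two actions the cone is the completely positive cone, and recognizing the admissible Jacobians is NP-hard. We extend the characterization to smoothly varying attention, and to market shares with unknown utilities and unobserved states.

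## 1 Introduction

Consumer theory has two tests of rationality. Afriat's theorem [1] applies to finitely many purchases, and the Slutsky conditions [2] apply to a differentiable demand function. Caplin and Dean [3] found the Bayesian counterpart of the first test, namely the conditions NIAS and NIAC. Pattanayak and Krishnamurthy [4] made the correspondence with consumer theory explicit. They also weakened NIAC to a GARP-type condition, GARRI, that lets the price of attention vary.

Many decision makers do not design their information. The viewer of a video and Wald's statistician [5] each watch a stream of evidence and decide when to stop. Such behavior satisfies NIAS and NIAC [3], and the application to YouTube users in [4, Sec. 6.1] rests on this link. This leaves open which choices evidence accumulation can actually produce.

*Our main finding is that evidence accumulation has its own Slutsky condition. In binary choice, rational inattention requires a positive semidefinite Slutsky matrix, while evidence accumulation requires a completely positive one.*

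The reason is that, at any history, the only margin is between stopping with some action and continuing. A marginal decision to continue takes probability away from that one action, in all states at once, and passes it to the others. We call such a transfer a *switch vector*. The Slutsky matrix must be a sum of outer products of switch vectors. The harder part is to show that locally, and away from boundary cases, nothing else is required.

**Theorem (Informal).**
(S1) For every evidence process and every additive cost of time, the Slutsky matrix of a continuously differentiable demand lies in the cone generated by outer products of switch vectors.
(S2) Suppose a smooth demand satisfies NIAS strictly, and its Slutsky matrix is symmetric and interior to this cone. Then the demand is locally generated by a Wald problem with a nuisance parameter and at most three samples.

The result allows an analyst to reject evidence accumulation without specifying a signal distribution and without measuring time.

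### Related Work

Local characterizations of demand by derivative conditions are standard in consumer theory; see, for example, [6]. Existing analyses of sequential sampling compare only the observed strategies [7], fix a Brownian signal [8], or use response times [9]. Gonçalves [10] gives monotone comparative statics for sequential sampling. We know of no earlier Slutsky characterization for an unrestricted evidence process. Sec. 4 gives a fuller comparison.

### Terminology

"Evidence accumulation" means optimal stopping of an exogenous process under an additive cost. Discounting and choice among information sources are outside the model. "Smooth" means $C^\infty$. Interiors and boundaries of matrix cones are taken in the space of symmetric matrices.

### Outline of Results

- *Background.* Sec. 2 defines the two models.
- *Main result.* Sec. 3 states the characterization and applies it to binary choice and variable attention.
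- *Related works.* Sec. 4 compares it with earlier results.
- *Market shares.* Sec. 5 drops the assumptions that utilities are known and states are observed.
- *Examples.* Sec. 6 exhibits rationally inattentive behavior that no evidence process explains.

The main proofs are in the appendix.

## 2 Background

### 2.1 Revealed rational inattention

There are $n\ge2$ states with a full-support prior $\pi_0$. The actions are $0,1,\dots,m$, with $m\ge1$. Put $d=nm$.

Subtracting a function of the state from the utility does not affect behavior, so we set $U(x,0)=0$. A utility is then a vector $U\in\mathbb R^d$ with columns $U_1,\dots,U_m\in\mathbb R^n$, and $U_0=0$.

A joint law $P(x,a)=\pi_0(x)p(a|x)$ is likewise stored as $P=(P_1,\dots,P_m)\in\mathbb R^d$. Its remaining column is $P_0=\pi_0-\sum_{a\ge1}P_a$, and its expected utility is $\langle P,U\rangle$. Define
$$\Pi_a(U)=\{q\in\mathbb R^n_+:\ q\cdot U_a\ge q\cdot U_b\ \ \forall b\},\qquad \Pi_a^\circ(U)=\{q\in\mathbb R^n_{++}:\ q\cdot U_a> q\cdot U_b\ \ \forall b\ne a\},$$
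and let $G(P,U)=\sum_{a}\max_bP_a\cdot U_b$.

**Theorem 1 ([3]).** *A finite dataset $\{(U^k,P^k)\}$ is generated by maximizing expected utility minus an information cost if and only if the following conditions hold.*

- *NIAS: $P^k_a\in\Pi_a(U^k)$ for all $k,a$.*
- *NIAC: there are numbers $C_k$ with $G(P^k,U^k)-C_k\ge G(P^j,U^k)-C_j$ for all $j,k$.*

GARRI [4] is equivalent to the second system with $U^k$ replaced by $\lambda_kU^k$, for unknown $\lambda_k>0$.

A *demand* is a $C^1$ map $U\mapsto P(U)$ from an open subset of $\mathbb R^d$ to joint laws. Its *Slutsky matrix* is the Jacobian $S(U)=DP(U)$. It satisfies *strict NIAS* at $\bar U$ if $P_a(\bar U)\in\Pi_a^\circ(\bar U)$ for every $a$. This condition includes full support.

**Lemma 1.** *Let strict NIAS hold at $\bar U$, and let $B$ be a sufficiently small ball around $\bar U$. All finite datasets drawn from the demand on $B$ satisfy NIAS and NIAC if and only if $S$ is symmetric and positive semidefinite on $B$.*

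*Proof.* For small $B$ we have $P_a(U')\in\Pi_a(U)$ for all $U,U'\in B$. Hence NIAS holds and $G(P(U'),U)=\langle P(U'),U\rangle$. NIAC is then cyclical monotonicity, which says that $P$ is the gradient of a convex function [11, Sec. 24]. ∎

### 2.2 Evidence accumulation

**Definition 1.** A *stopping problem* consists of a state $X\sim\pi_0$, a filtration $(\mathcal F_t)$ in discrete or continuous time, and a jointly measurable cost process $c_t\ge0$.

A *rule* $R=(\tau,\alpha)$ consists of a finite stopping time with $C_R:=\mathbb E c_\tau<\infty$ and an $\mathcal F_\tau$-measurable action. Let $P_R$ be the law of $(X,\alpha)$. The problem *rationalizes* $(U,P)$ if $P=P_R$ for a rule that maximizes $\langle P_R,U\rangle-C_R$. It rationalizes a dataset if it rationalizes every observation in it.

A *Wald problem* is a discrete-time stopping problem with $c_t=ct$ for some $c>0$. Its filtration is generated by samples that are i.i.d. given $(X,Z)$, where $Z$ is a payoff-irrelevant nuisance parameter.

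In a general stopping problem $\mathcal F_0$ may be nontrivial. The definition therefore covers randomization, and also populations whose members differ in their evidence and costs.

## 3 Main Result. Slutsky Conditions for Evidence Accumulation

For $q\in\mathbb R^n$, let $q\otimes e_b\in\mathbb R^d$ have column $b$ equal to $q$ and all other columns zero. By convention $e_0=0$.

**Definition 2 (Switch cone).** The *switch vectors from action $a$* form the set
$$K_a(U)=\Big\{\sum_{b\ne a}q_b\otimes(e_b-e_a):\ q_b\in\Pi_b(U)\Big\}.$$
Put $K(U)=\bigcup_aK_a(U)$. The *switch cone* $\mathcal C(U)$ consists of all finite sums of matrices $gg^\top$ with $g\in K(U)$.

**Theorem 2.** *Let $P$ be a demand defined near $\bar U$. Consider the following statements.*

1. *On some neighborhood of $\bar U$, every finite dataset drawn from $P$ is rationalized by a stopping problem, which may depend on the dataset.*
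2. *$S(U)$ is symmetric for all $U$ near $\bar U$, and $S(\bar U)\in\mathcal C(\bar U)$.*
3. *A single Wald problem, whose optimal rules take at most three samples, rationalizes $(U,P(U))$ for all $U$ near $\bar U$.*

*Then $(3)\Rightarrow(1)\Rightarrow(2)$. Suppose also that $P$ is smooth, that strict NIAS holds at $\bar U$, and that $S(\bar U)$ is not on the boundary of $\mathcal C(\bar U)$. Then the three statements are equivalent.*

The proof is in Appendices A and B. Necessity comes from splicing two optimal rules at the moment the first of them stops. For sufficiency, we write the potential of the demand as a sum of simple and compound option values, and realize each option by a sampling opportunity.

### 3.1 Discussion of Theorem 2

1. *NIAS and NIAC do not suffice, whatever the numbers of states and actions.* Each column of a switch vector has entries of one sign. Hence every diagonal block $\partial P_a/\partial U_a$ must be entrywise nonnegative. By Lemma 1, rational inattention imposes no such restriction.

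2. *A violation is visible in finite data.* If statement (2) fails, every neighborhood of $\bar U$ contains a finite dataset that no stopping problem rationalizes.

3. *Some assumptions have no local content.* Afriat's theorem shows that concavity of utility is untestable. In the same sense, under the hypotheses of Theorem 2, local choice data cannot reject a constant cost of time or a horizon of three samples. Our construction uses the nuisance parameter. We make no claim for samples that are i.i.d. given $X$ alone.

4. *The excluded matrices are exceptional.* Under strict NIAS the switch cone is convex with nonempty interior (Appendix B), and its boundary has measure zero.

The converse in Theorem 2 is necessarily local.

**Proposition 1.** *With three states and two actions, there is a smooth demand on a ball $B$ with the following properties. It satisfies strict NIAS on $B$ and NIAC on all finite subsets of $B$. Its Slutsky matrix is symmetric and interior to the switch cone throughout $B$. No single stopping problem rationalizes it on all of $B$.*

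The proof is in Appendix C.

### 3.2 Binary choice and complete positivity

Let $m=1$, and write $u\in\mathbb R^n$ for the payoff of action 1. A matrix is *completely positive* if it is a sum of matrices $qq^\top$ with $q\ge0$. These matrices form the cone $\mathrm{CP}_n$.

To discuss complexity, fix the uniform prior, $\bar u=(1,-1,0,\dots,0)$ and $\bar p(1|\cdot)=(\frac34,\frac14,\frac12,\dots,\frac12)$. Let $\mathcal S_n$ be the set of symmetric matrices $S$ for which the linear demand $\bar P+S(u-\bar u)$ satisfies statement (1) of Theorem 2 at $\bar u$.

**Corollary 1.** *With two actions, $\mathcal C(u)=\mathrm{CP}_n$ for every $u$. Moreover:*

1. *For $n\le4$, this cone consists of the positive semidefinite matrices with nonnegative entries.*
2. *For $n\ge5$, its members also satisfy the following inequality, for any five distinct states labeled by $\mathbb Z_5$:*
$$\sum_{i,j\in\mathbb Z_5}S_{ij}\ \ge\ 4\sum_{i\in\mathbb Z_5}S_{i,i+1}.\tag{1}$$
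3. *With $n$ part of the input, deciding whether a rational matrix lies in $\mathcal S_n$ is NP-hard under Turing reductions.*
4. *For $n\ge5$, $\mathcal S_n$ is not the projection of a set defined by finitely many linear matrix inequalities.*

The proof is in Appendix D. By Lemma 1, the corresponding set for rational inattention is simply the positive semidefinite cone.

### 3.3 Variable attention spans

The multiplier $\lambda_k$ of [4] has a direct meaning here: it divides the cost of time. Say that $P$ is *rationalized with variable attention* near $\bar U$ if one stopping problem rationalizes $(\lambda(U)U,P(U))$ for all $U$ near $\bar U$. We require $\lambda$ to be smooth and positive, and $U\mapsto\lambda(U)U$ to have a nonsingular derivative at $\bar U$.

As in consumer theory, we separate a scale effect $w$ from a compensated matrix $H$:
$$w=SU,\qquad H=S-\frac{(SU)(U^\top S)}{U^\top SU}.$$

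**Corollary 2.** *Let $P$ be smooth and satisfy strict NIAS at $\bar U$, with $\bar U^\top S(\bar U)\bar U>0$.*

1. *If $P$ is rationalized with variable attention near $\bar U$, then $H$ is symmetric near $\bar U$. Also, at $\bar U$ we have $H+\beta ww^\top\in\mathcal C(\bar U)$ for some $\beta>0$.*
2. *These conditions are sufficient if $\mathcal C(\bar U)$ is replaced by its interior.*
3. *With two states and two actions, it is sufficient that $H(\bar U)$ be positive semidefinite and nonzero.*

The proof is in Appendix E. Variable attention thus adds one free scalar to the test. With two states and two actions, this reduces the test to the compensated law of demand. With three states it does not, as Sec. 6 shows.

## 4 Related Works

*The switch cone and inverse optimal stopping.* The test in [7] compares the finitely many observed strategies and assigns an expected cost to each. This yields NIAS and NIAC. Definition 1 requires those costs to arise along a common evidence process, where strategies can be spliced. Splicing produces the additional restrictions.

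*The switch cone and posterior separability.* Morris and Strack [8] relate Brownian sampling with belief-dependent flow costs to posterior-separable information costs. Denti [14] characterizes the choice data generated by such costs. In [15, 16] the decision maker controls the signal process. Here the process is exogenous but otherwise unrestricted.

*The switch cone and response times.* The drift-diffusion model is tested in [9] using the distribution of response times. Jones and Dzhafarov [17] show that accumulation models become unfalsifiable once their distributional assumptions are removed. Theorem 2 shows that optimality and payoff variation restore testability, even without response times.

*The switch cone and monotonicity.* In the sequential sampling model of Gonçalves [10], raising an action's payoff makes it more likely to be chosen. The sign restriction in Sec. 3.1 is of this kind. The Bellman recursion also resembles a ReLU network with nonnegative weights. Bakaev et al. [18] observe that such networks have kinks with nonnegative normals and isotone gradients. They use an indecomposable polytope to show that these properties are insufficient. Lemma 2 and Proposition 1 are in the same spirit.

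## 5 Extending the Test to Market Shares

In field data, such as those of [4], utilities are unknown. Often the states are unobserved as well. Suppose the payoff is $U(x,a)+v_a$, where $v\in\mathbb R^m$ is an observed vector of bonuses or price cuts, and $v_0=0$. The analyst sees only the shares $y(v)=(y_1,\dots,y_m)$, with $y_0=1-\sum_{a\ge1}y_a$. The finite state space, the prior and $U$ are unknown.

Let $\mathcal D$ consist of the finite sums of matrices $gg^\top$ with $g$ in
$$K^{\rm sh}=\bigcup_a\Big\{\sum_{b\ne a}t_b(e_b-e_a):\ t_b\ge0\Big\}\subset\mathbb R^m .$$

**Theorem 3.** *Let $y$ be $C^1$ near $\bar v$.*

1. *Suppose every finite set of observations near $\bar v$ is generated by optimal stopping, for some finite state space, prior and utility. Then $Dy(v)\in\mathcal D$ near $\bar v$. In particular, $Dy$ is symmetric there.*
2. *Suppose $y$ is smooth, all $m+1$ shares are positive at $\bar v$, $Dy$ is symmetric near $\bar v$, and $Dy(\bar v)\in\operatorname{int}\mathcal D$. Then a Wald problem with $m+1$ states and at most three samples generates $y$ near $\bar v$.*
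3. *$\mathcal D$ is the whole positive semidefinite cone if and only if there are at most three alternatives.*

The proof is in Appendix F. Theorem 3 is a local counterpart of the Williams–Daly–Zachary theorem for additive random utility [19]. Random utility makes all alternatives substitutes. Evidence accumulation permits complements, because a bonus on one alternative keeps people looking, and some of them end up choosing another.

With four alternatives this complementarity is limited. Extend $Dy$ to a $4\times4$ matrix $D$ with zero row and column sums. Then, for every labeling of the alternatives,
$$4(D_{01}+D_{23})\le D_{00}+2D_{01}+D_{11}.\tag{2}$$

## 6 Examples. Rational Inattention without Evidence Accumulation

All three examples have two actions and a uniform prior.

*Two observations.* At $u=(1,-1)$, let $p(1|\cdot)=(0.7,0.3)$. At $u'=(2,-0.9)$, let $p'(1|\cdot)=(0.9,0.1)$. NIAS holds. NIAC holds because $0.2+0.855\ge0.4+0.565$.

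Suppose rules $(\tau,\alpha)$ and $(\sigma,\beta)$ generate these data and are optimal at $u$ and $u'$. Exchange them on the event $\{\tau\le\sigma,\alpha=1\}\cup\{\sigma<\tau,\beta=0\}$, as in Appendix A. The new rules choose $\min(\alpha,\beta)$ and $\max(\alpha,\beta)$, at the same total cost. Optimality gives $(u'-u)\cdot q\le0$, where $q=\Pr(X=\cdot,\alpha=1,\beta=0)$. Hence $q=0$ and $p'(1|\cdot)\ge p(1|\cdot)$, which the data violate.

*Monotonicity is not enough.* Take five states and the base point of Sec. 3.2. Let $S_{ii}=1$, $S_{i,i\pm1}=0.6$ and $S_{i,i\pm2}=0.05$. The distinct eigenvalues are $2.3$ and approximately $1.29$ and $0.06$. So the linear demand is locally rationally inattentive, and every choice probability of action 1 increases in every payoff. Yet (1) would require $11.5\ge12$.

*Variable attention is not enough.* Take $\bar u=(1,1,-1)$, $\bar p(1|\cdot)=(0.8,0.8,0.2)$, and the linear demand with
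$$S=\begin{pmatrix}2&-1&1\\-1&3&0\\1&0&3\end{pmatrix}.$$
This matrix is positive definite, so NIAS, NIAC and GARRI hold locally. However, $w=(0,2,-2)$. The $(1,2)$ entry of $H+\beta ww^\top$ is therefore $-1$ for every $\beta$, and Corollary 2 rejects the demand.

## 7 Conclusion and Future Work

Choosing how long to look is observably more restrictive than choosing what to learn. For smooth demands satisfying strict NIAS, and apart from boundary matrices, the local difference is exactly the gap between the switch cone and the positive semidefinite cone. We have not settled sufficiency on the boundary of the cone, or for Wald problems without a nuisance parameter. Inequalities (1) and (2) suggest direct experimental tests.

## References

[1] S. Afriat. The construction of utility functions from expenditure data. *International Economic Review* 8, 1967.

[2] L. Hurwicz and H. Uzawa. On the integrability of demand functions. In *Preferences, Utility, and Demand*, 1971.

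[3] A. Caplin and M. Dean. Revealed preference, rational inattention, and costly information acquisition. *American Economic Review* 105, 2015.

[4] K. Pattanayak and V. Krishnamurthy. Unifying revealed preference and revealed rational inattention. arXiv:2106.14486.

[5] A. Wald. *Sequential Analysis*. Wiley, 1947.

[6] P.-A. Chiappori and I. Ekeland. Aggregation and market demand: an exterior differential calculus viewpoint. *Econometrica* 67, 1999.

[7] K. Pattanayak and V. Krishnamurthy. Necessary and sufficient conditions for inverse reinforcement learning of Bayesian stopping time problems. *JMLR* 24, 2023.

[8] S. Morris and P. Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

[9] D. Fudenberg, W. Newey, P. Strack and T. Strzalecki. Testing the drift-diffusion model. *PNAS* 117, 2020.

[10] D. Gonçalves. Sequential sampling equilibrium. Working paper.

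[11] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[12] J. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.* 13, 1962.

[13] M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.* 59, 1963.

[14] T. Denti. Posterior separable cost of information. *American Economic Review* 112, 2022.

[15] B. Hébert and M. Woodford. Rational inattention when decisions take time. *Journal of Economic Theory* 208, 2023.

[16] A. Bloedel and W. Zhong. The cost of optimally acquired information. Working paper.

[17] M. Jones and E. Dzhafarov. Unfalsifiability and mutual translatability of major modeling schemes for choice reaction time. *Psychological Review* 121, 2014.

[18] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

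[19] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*, 1981.

[20] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[21] A. Shamir. How to share a secret. *Communications of the ACM* 22, 1979.

[22] P. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications* 57, 2014.

[23] J. Gouveia and T. Netzer. Positive polynomials and projections of spectrahedra. *SIAM Journal on Optimization* 21, 2011.

[24] M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

## Appendix A. Proof of Theorem 2: Necessity

The implication $(3)\Rightarrow(1)$ is immediate. We prove $(1)\Rightarrow(2)$ using two lemmas.

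**Lemma 2 (Splicing).** *Any finite set of rules of a stopping problem lies in a finite set of rules $\mathcal R$ with the following property. For every $U$, any two maximizers of $\langle P_R,U\rangle-C_R$ over $\mathcal R$ are joined by a chain of maximizers whose consecutive laws differ by elements of $\pm K(U)$.*

*Proof.* Let the given rules be $(\tau_k,\alpha_k)$. Let $\mathcal G$ be the finite algebra generated by the events $\{\tau_j\le\tau_k\}$ and $\{\alpha_k=a\}$. Let $\mathcal R$ consist of the rules that, on each atom of $\mathcal G$, take a constant action and stop at one of the $\tau_k$. This set is finite and contains the given rules.

Let $R=(\tau,\alpha)$ and $R'=(\sigma,\beta)$ be maximizers at $U$. We make two observations.

(i) Let $E\in\mathcal G\cap\mathcal F_\sigma$. Changing the action of $R'$ on $E\cap\{\beta=b\}$ to any fixed action gives a member of $\mathcal R$. Hence $\Pr(X=\cdot,E,\beta=b)\in\Pi_b(U)$. The analogous statement holds for $R$.

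(ii) Let $E\in\mathcal G\cap\mathcal F_\tau\cap\mathcal F_\sigma$, and let $R_E$ follow $R'$ on $E$ and $R$ elsewhere. The event that $R_E$ has stopped by time $t$ with action $a$ is
$$(E\cap\{\sigma\le t,\beta=a\})\cup(E^c\cap\{\tau\le t,\alpha=a\})\in\mathcal F_t.$$
So $R_E$ is a rule, and it lies in $\mathcal R$. The payoffs of $R_E$ and $R_{E^c}$ add up to those of $R$ and $R'$. Hence both are maximizers.

Now consider the events
$$E_a^+=\{\tau\le\sigma,\ \alpha=a\},\qquad E_a^-=\{\sigma<\tau,\ \beta=a\}.$$
They partition the sample space and belong to $\mathcal G$. They also belong to $\mathcal F_\tau\cap\mathcal F_\sigma$, by standard properties of stopping times [20, Sec. 1.2].

Pass from $R$ to $R'$ one cell at a time. By (ii), every intermediate rule is a maximizer. On the cell $E_a^+$, the law changes by
$$\sum_{b\ne a}q_b\otimes(e_b-e_a),\qquad q_b=\Pr(X=\cdot,E_a^+,\beta=b).$$
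By (i), this vector lies in $K_a(U)$. Symmetrically, the change on $E_a^-$ lies in $-K_a(U)$. ∎

Call a function *polyhedral* if it is a maximum of finitely many affine functions.

**Lemma 3.** *Let $B\subset\mathbb R^k$ be an open ball and let $y:B\to\mathbb R^k$ be $C^1$. Let $v\mapsto K(v)\subset\mathbb R^k$ be a cone-valued map with closed graph. Suppose that for every finite $V\subset B$ there is a $1$-Lipschitz polyhedral function $f$ such that:*

- *$y(v)\in\partial f(v)$ for all $v\in V$;*
- *whenever $v\in B$ and $\partial f(v)$ is a nondegenerate segment, that segment is parallel to a nonzero vector of $K(v)$.*

*Then, for every $v\in B$, $Dy(v)$ is a finite sum of matrices $gg^\top$ with $g\in K(v)$.*

*Proof.* Fix a dense sequence in $B$. Let $f_N$ correspond to its first $N$ points, normalized to vanish at the center of $B$. By Arzelà–Ascoli, a subsequence converges uniformly on $B$ to a convex function $F$. The subgradient inequalities pass to the limit and extend by continuity, so $y(v)\in\partial F(v)$ throughout $B$. Since $y$ is continuous, $y=\nabla F$. In particular, $Dy$ is symmetric.

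Suppose the conclusion fails at $\bar v$. The cone in question is closed, because it is generated by a compact set of matrices of trace one. Separation gives a symmetric $M$ with $\operatorname{tr}(M\,Dy(\bar v))<0$ and $g^\top Mg\ge0$ on $K(\bar v)$. Adding a small multiple of the identity makes the second inequality strict for $g\ne0$. By the closed graph property and compactness of the unit sphere, there is a ball $B'\subset B$ around $\bar v$ on which
$$\operatorname{tr}(M\,Dy(v))<0\qquad\text{and}\qquad g^\top Mg\ge0\ \text{ for all } g\in K(v).$$

The distributional Hessian of $f_N$ is a sum over the walls between its regions of linearity. A wall with gradient jump $g$ contributes $gg^\top/|g|$ times surface measure. At almost every point of that wall, $\partial f_N$ is a segment with direction $g$. Consequently
$$\int f_N\operatorname{tr}(M\nabla^2\phi)\ge0\qquad\text{for all } 0\le\phi\in C_c^\infty(B').$$
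Taking the limit and integrating by parts gives $\int\phi\operatorname{tr}(M\,Dy)\ge0$, a contradiction. ∎

**Statement (1)$\Rightarrow$(2).** Given a finite dataset, take rules that rationalize it and form $\mathcal R$ as in Lemma 2. Put
$$f(U)=\max_{R\in\mathcal R}\{\langle P_R,U\rangle-C_R\}.$$
This function is polyhedral and $1$-Lipschitz, and the observed laws are subgradients at the observed utilities. The set $\partial f(U)$ is the convex hull of the laws of the maximizers. If it is a nondegenerate segment, some step in a chain from Lemma 2 is nonzero, and this step gives the direction of the segment.

For each $a$, the map $(q_b)_{b\ne a}\mapsto\sum_{b\ne a}q_b\otimes(e_b-e_a)$ is a linear isomorphism of $\mathbb R^d$. Since each $\Pi_b$ has closed graph, so does $K$. Lemma 3 now gives $S(U)\in\mathcal C(U)$ near $\bar U$. ∎

## Appendix B. Proof of Theorem 2: Sufficiency

Assume (2) and the additional hypotheses. Write $\bar P=P(\bar U)$ and $\bar S=S(\bar U)\in\operatorname{int}\mathcal C(\bar U)$. By symmetry of $S$, we have $P=\nabla F$ near $\bar U$ for a smooth $F$.

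The law of an optimal rule is always a subgradient of the value function. It therefore suffices to construct a Wald problem that has optimal rules, and whose value is $F$ plus a constant near $\bar U$.

Let $K_a^\circ$ be the set of switch vectors from $a$ with all $q_b\in\Pi_b^\circ(\bar U)$, and put $K^\circ=\bigcup_aK_a^\circ$. Strict NIAS makes every $\Pi_b^\circ(\bar U)$ nonempty. Hence $K_a^\circ$ is an open convex cone, dense in $K_a(\bar U)$. On this cone,
$$\langle g,\bar U\rangle=\sum_{b\ne a}q_b\cdot(\bar U_b-\bar U_a)>0.$$
Because $K^\circ$ is open, the matrices $gg^\top$ with $g\in K^\circ$ span the symmetric matrices. Their finite sums form a convex set that is dense in $\mathcal C(\bar U)$. So $\operatorname{int}\mathcal C(\bar U)$ is nonempty and is contained in this set.

Choose a basis $\ell_1,\dots,\ell_d$ of $\mathbb R^d$ in $K_0^\circ$, scaled so that $\langle\ell_i,\bar U\rangle=1$. For small $\delta>0$, put
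$$z_i=\langle\ell_i,U-\bar U\rangle/\delta,\qquad Q_\delta=\{U:\ z\in[-1,1]^d\}.$$
Let $\mathcal H$ be the class of $C^2$ functions $h$ on $[-1,1]$ with $h\le19$, $16\le h'\le19$ and $h''\ge0$.

### B.1 Decomposing the potential

**Lemma 4.** *There are $g_1,\dots,g_J\in K^\circ$ with $\langle g_j,\bar U\rangle=1$, and a number $\eta>0$, such that for all small $\delta$ we have on $Q_\delta$*
$$F(U)=\mathrm{const}+\langle P^\delta,U\rangle+\sum_{j=1}^J\psi_j(\langle g_j,U\rangle)+\delta^2\sum_{\omega=1}^\infty \eta_\omega\exp\Big(\sum_{i=1}^dh_{\omega i}(z_i)\Big).\tag{3}$$
*The remaining objects depend on $\delta$ and satisfy:*

- *$P^\delta=\bar P+O(\delta)$;*
- *on the range of its argument, each $\psi_j$ is $C^2$, convex and nondecreasing, with $\psi_j'=O(\delta)$;*
- *$\eta_\omega\ge0$, $\sum_\omega\eta_\omega=\eta$, and $h_{\omega i}\in\mathcal H$.*

*Proof.* Put $\gamma(t)=e^{17t}+e^{18t}$ and
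$$\Gamma(z)=\prod_i\gamma(z_i)=\sum_{k\in\{17,18\}^d}e^{k\cdot z}.$$
The vectors $\ell^k=\sum_ik_i\ell_i$ lie in $K_0^\circ$. Since $\bar S$ is interior, for some $\kappa>0$ we can write
$$\bar S=\kappa\sum_k\ell^k(\ell^k)^\top+\sum_rf_rf_r^\top,$$
with finitely many $f_r\in K^\circ$.

Set $\eta=\kappa e^{-18d}$. Then $\chi(t)=\kappa t^2/2-\eta e^t$ is convex on $|t|\le18d$. Write the second-order Taylor remainder of $F$ at $\bar U$ as $\delta^2\Gamma(z)\rho_\delta(z)$. This gives
$$F(U)=F(\bar U)+\langle\bar P,U-\bar U\rangle+\tfrac12\sum_r\langle f_r,U-\bar U\rangle^2+\delta^2\sum_k\chi(k\cdot z)+\delta^2\Gamma(z)\big(\eta+\rho_\delta(z)\big).$$

Each term in the two finite sums is a convex function of $\langle g,U\rangle$ for a normalized $g\in K^\circ$, with derivative $O(\delta)$ on $Q_\delta$. Add to it a linear function of slope $O(\delta)$ that makes it nondecreasing, and compensate in the affine term. This defines the $\psi_j$ and $P^\delta$.

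It remains to treat the last term. The Taylor remainder vanishes to second order at $\bar U$, so $\rho_\delta\to0$ in $C^{4d}([-2,2]^d)$. Multiply $\rho_\delta$ by a fixed smooth cutoff that equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$. Expand the result on $[-\pi,\pi]^d$ in products of sines and cosines. By integration by parts, the coefficients at frequency $\nu$ are
$$O\Big(\|\rho_\delta\|_{C^{4d}}\prod_i(1+\nu_i^2)^{-2}\Big).$$
Divide each trigonometric factor by $1+\nu_i^2$, and absorb the sign of each coefficient into one factor. On $[-1,1]^d$ we obtain
$$\rho_\delta(z)=\sum_ja_j\prod_ib_{ji}(z_i),\qquad a_j\ge0,\qquad |b_{ji}|,|b_{ji}'|,|b_{ji}''|\le1,$$
where $\sum_ja_j\to0$ as $\delta\to0$.

Let $\epsilon\in\{\pm1\}^d$ be uniform subject to $\prod_i\epsilon_i=1$. Every nonempty proper subproduct of these signs has mean zero. Hence
$$\mathbb E\prod_i\big(1+\epsilon_ib_{ji}/10\big)=1+10^{-d}\prod_ib_{ji}.$$
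It follows that
$$\Gamma\cdot(\eta+\rho_\delta)=\Big(\eta-10^d\sum_ja_j\Big)\Gamma+\sum_j10^da_j\,\mathbb E\prod_i\gamma(z_i)\Big(1+\frac{\epsilon_ib_{ji}(z_i)}{10}\Big).$$
For small $\delta$, the weights are nonnegative and sum to $\eta$.

Each factor equals $e^h$ with $h=\log\gamma+\log(1\pm b/10)$, where $b=0$ in the first term. On $[-1,1]$,
$$17<(\log\gamma)'<18,\qquad(\log\gamma)''=\frac{e^t}{(1+e^t)^2}>\frac16.$$
The first two derivatives of $\log(1\pm b/10)$ are bounded in absolute value by $1/9$ and by $1/9+1/81<1/6$. Also $h\le\log(1.1\,\gamma(1))<19$. Thus $h\in\mathcal H$. ∎

### B.2 Realizing the decomposition with three signals

We now construct signals $\xi_1,\xi_2,\xi_3$, observed in this order at cost $c$ each.

Let $\mu_a\in\Pi_a^\circ(\bar U)$ be $\bar P_a$ normalized to a probability vector. Each vector $g$ in the finite list $g_1,\dots,g_J,\ell_1,\dots,\ell_d$ is a switch vector from some action $a$, with components $q_b$. Choose $\bar\theta>0$ and a ball $B$ around $\bar U$ such that, for every such $g$, every $U\in B$ and every $\theta\in[0,\bar\theta]$,
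$$q_b\in\Pi_b^\circ(U),\qquad\mu_a-\theta\sum_{b\ne a}q_b\in\Pi_a^\circ(U),\qquad\tfrac12\le\langle g,U\rangle\le2.$$
Fix $c>0$ with
$$c\le\bar\theta/16,\qquad c<\langle\bar P,\bar U\rangle-\max_a\pi_0\cdot\bar U_a.\tag{4}$$
The last difference is positive by strict NIAS. These choices do not depend on $\delta$. Take $\delta\le\frac12$ small enough that $Q_\delta\subset B$.

A *node* is a belief together with the conditional law of the remaining signals given the state. The *surplus* of a node with belief $\mu_a$ is its optimal value minus the stopping payoff $\mu_a\cdot U_a$. Signals that we do not specify are constant.

We use the following identity three times. If $\psi$ is $C^2$, convex and nondecreasing on $[s_-,s_+]\subset(0,\infty)$, then on that interval
$$\psi(t)=\psi(s_-)+\int(t/s-1)^+\,\nu(ds).\tag{5}$$
Here $\nu$ has an atom of mass $s_-\psi'(s_-)$ at $s_-$, and density $s\psi''(s)$ on the interval. Its total mass is at most $s_+\psi'(s_+)$.

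**Simple nodes.** Let $g$ be a vector in the list, switching from $a$, and let $s\ge1/16$. Put $\theta=c/s\le\bar\theta$. The node $N(g,s)$ has belief $\mu_a$, and its next signal is an action label $b$. The joint law of the state and this label is $\theta q_b$ for $b\ne a$, and $\mu_a-\theta\sum_{b\ne a}q_b$ for $b=a$.

After the signal, the labeled action is optimal. Buying the signal therefore gains $\theta\langle g,U\rangle-c$, and the surplus of the node is
$$c\,\big(\langle g,U\rangle/s-1\big)^+.$$
By (5), each $\psi_j(\langle g_j,U\rangle)$ equals a constant plus the total surplus of a measure on simple nodes. This measure has mass $O(\delta)$.

**Compound nodes.** Fix $\omega$, write $h_i=h_{\omega i}$, and let $t_i=\langle\ell_i,U\rangle=1+\delta z_i$. On $[1-\delta,1+\delta]$, the function
$$\varphi_i(t)=\delta h_i\big((t-1)/\delta\big)-16t$$
is convex, with $0\le\varphi_i'\le3$. By (5), $c\,[\varphi_i(t_i)-\varphi_i(1-\delta)]$ is the total surplus of a measure on the nodes $N(\ell_i,s)$ of mass at most $6$. Add a unit mass at $N(\ell_i,1/16)$, whose surplus is $c(16t_i-1)$.

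Summing over $i$ gives a measure $\Lambda$ of mass at most $7d$, on simple nodes with belief $\mu_0$. Its total surplus is $cT(U)$, where
$$T(U)=\sum_i\big[16t_i-1+\varphi_i(t_i)-\varphi_i(1-\delta)\big]=T_0+\delta\sum_ih_i(z_i)$$
for a constant $T_0$. On $Q_\delta$ we have $7d\le T\le34d$.

For $s\ge7d$, define a compound node with belief $\mu_0$. Its next signal is independent of the state and selects a simple node from the subprobability measure $\Lambda/s$. With the remaining probability, no further information arrives. The surplus of this node is $c\,(T(U)/s-1)^+$.

Apply (5) to $\psi(T)=\delta^2\exp((T-T_0)/\delta)$ on the interval $T(Q_\delta)$. There $\psi'\le\delta e^{19d}$. Hence $\delta^2\exp(\sum_ih_i(z_i))$ equals a constant plus the total surplus of a measure on compound nodes. Its mass is at most $34d\,e^{19d}\delta/c$, uniformly in $\omega$.

**The first signal.** Combine these measures with the weights in (3). We obtain one measure on nodes, of mass $O(\delta)$, whose total surplus $\Sigma(U)\ge0$ satisfies
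$$F(U)=\mathrm{const}+\langle P^\delta,U\rangle+\Sigma(U)\qquad\text{on }Q_\delta.$$
Let $M_a$ be the mass of the nodes with belief $\mu_a$. Put $P_0^\delta=\pi_0-\sum_{a\ge1}P^\delta_a$ and $r_a=P_a^\delta-M_a\mu_a$. As $\delta\to0$, we have $r_a\to\bar P_a$. So for small $\delta$, $r_a\in\Pi_a^\circ(U)$ throughout $Q_\delta$.

The signal $\xi_1$ either selects a node according to this measure, or shows a terminal label $a$ whose joint law with the state is $r_a$. This is consistent with the prior, since $\sum_a(r_a+M_a\mu_a)=\pi_0$. Buying $\xi_1$ and then proceeding optimally yields
$$\sum_a(r_a+M_a\mu_a)\cdot U_a+\Sigma(U)-c=\langle P^\delta,U\rangle+\Sigma(U)-c.$$
By (4), for small $\delta$ this exceeds the payoff from stopping at once. The value of the problem is therefore $F$ plus a constant on $Q_\delta$.

### B.3 Making the samples i.i.d.

We use the idea of threshold secret sharing [21]. Code each $\xi_j$, measurably and injectively, as a point of the circle $\mathbb R/\mathbb Z$.

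For every $j\in\{1,2,3\}$ and $k\in\mathbb N$, split $\xi_j$ into $j$ shares that are uniformly distributed subject to having sum $\xi_j$. Do this independently across $(j,k)$, given $(X,\xi_1,\xi_2,\xi_3)$. Let $Z$ be the array of all shares.

A sample reports, for each $(j,k)$, a fresh uniform index in $\{1,\dots,j\}$ together with the corresponding share. The samples are i.i.d. given $(X,Z)$. Consider the first $t$ samples.

- If $j\le t$, then almost surely there is a $k$ for which all $j$ shares have appeared. So $\xi_j$ is known.
- If $j>t$, then for every $k$ fewer than $j$ distinct shares have appeared. These shares are independent and uniform, whatever the value of $\xi_j$.

Thus the conditional law of $(X,\xi_1,\xi_2,\xi_3)$ given $t$ samples equals its conditional law given $\xi_1,\dots,\xi_{\min(t,3)}$. Sampling more than three times is strictly wasteful. Backward induction then gives optimal rules and the same value as in B.2. This proves $(2)\Rightarrow(3)$. ∎

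## Appendix C. Proof of Proposition 1

Take the uniform prior, $\bar u=(1,1,-1)$ and $\bar P=(0.8,0.8,0.2)/3$. Let $\Delta$ be the triangle with vertices
$$P^1=\bar P,\qquad P^2=\bar P+\varepsilon(1,0,1),\qquad P^3=\bar P+\varepsilon(1,1,2).$$
Put $F(u)=\max_iP^i\cdot u$. The edge directions of $\Delta$ are nonnegative and orthogonal to $\bar u$. Hence $\partial F(\bar u)=\Delta$, and the distributional Hessian of $F$ takes values in $\mathrm{CP}_3$. By Corollary 1, this is the switch cone.

Fix $S^\circ\in\operatorname{int}\mathrm{CP}_3$. Let $F_k$ be the mollification of $F$ at scale $1/k$, plus $(u-\bar u)^\top S^\circ(u-\bar u)/(2k)$. Its Hessian lies in $\operatorname{int}\mathrm{CP}_3$ everywhere. Fix a small $\varepsilon$ and a small ball $B$ around $\bar u$. For large $k$, the demand $\nabla F_k$ stays close to $\bar P$ on $B$. As in Lemma 1, it satisfies strict NIAS and NIAC there.

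Suppose that, for infinitely many $k$, a stopping problem rationalizes $\nabla F_k$ on $B$. Its value on $B$ is then $F_k-b_k$ for a constant $b_k$. Writing $\hat C_R=C_R-b_k$, every rule satisfies
$$P_R\cdot u-\hat C_R\le F_k(u)\qquad(u\in B).\tag{6}$$

Call a sequence of rules, one for each such $k$, *good* if $P_R\cdot\bar u-\hat C_R\to F(\bar u)$. By (6), every limit point of the laws of a good sequence lies in $\partial F(\bar u)=\Delta$. On $\Delta$ we have $P\cdot\bar u=F(\bar u)$. Hence $\hat C_R\to0$ along every good sequence.

Choose $u^i\in B$ at which $P^i$ is the unique maximizer in the definition of $F$. The optimal rules $(\tau_i,\alpha_i)$ at $u^i$ have laws tending to $P^i$ and satisfy $\hat C\to0$. So they form good sequences.

Given two good sequences, splice them into the rule that follows whichever stops first and the rule that follows the other. The total payoff is preserved, so by (6) both new sequences are good. Doing this twice shows that $\tau^*=\max_i\tau_i$ satisfies $\mathbb Ec_{\tau^*}-b_k\to0$.

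Pass to a subsequence along which $\Pr(X=\cdot,(\alpha_1,\alpha_2,\alpha_3)=\omega)\to\nu_\omega$ for each $\omega\in\{0,1\}^3$. At time $\tau^*$, action 1 can be chosen on any set of values $\omega$. So (6) gives
$$\Phi(u):=\sum_\omega(\nu_\omega\cdot u)^+\le F(u)\qquad(u\in B).$$
Conversely, $P^i=\sum_{\omega:\omega_i=1}\nu_\omega$ gives $\Phi\ge F$. Therefore $\partial\Phi(\bar u)=\Delta$. But $\partial\Phi(\bar u)$ is a translate of a sum of segments, so it is centrally symmetric. A triangle is not centrally symmetric, which is a contradiction. Hence $\nabla F_k$ is the required demand for all large $k$. ∎

## Appendix D. Proof of Corollary 1

With two actions,
$$K_0(u)=\{q\ge0:\ q\cdot u\ge0\},\qquad K_1(u)=-\{q\ge0:\ q\cdot u\le0\}.$$
Hence $\mathcal C(u)=\mathrm{CP}_n$.

Statement 1 is the theorem of Maxfield and Minc [12]. Statement 2 follows by summing Horn's inequality [13], which states that $(\sum_iq_i)^2\ge4\sum_{i\in\mathbb Z_5}q_iq_{i+1}$ for $q\in\mathbb R_+^5$.

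The base point in Sec. 3.2 satisfies strict NIAS, so Theorem 2 gives
$$\operatorname{int}\mathrm{CP}_n\subset\mathcal S_n\subset\mathrm{CP}_n.$$
A membership test for $\mathcal S_n$ therefore certifies either that $S\in\mathrm{CP}_n$ or that $S\notin\operatorname{int}\mathrm{CP}_n$. This solves the weak membership problem for $\mathrm{CP}_n$, which is NP-hard [22]. Statement 3 follows.

The same inclusions show that the dual cone of $\mathcal S_n$ is the copositive cone. The dual cone of a projected spectrahedron is again a projected spectrahedron [23]. For $n\ge5$ the copositive cone is not one [24]. Statement 4 follows. ∎

## Appendix E. Proof of Corollary 2

Write $\Psi(U)=\lambda(U)U$ and $\kappa=\lambda+\langle\nabla\lambda,U\rangle$. The derivative $D\Psi=\lambda I+U\nabla\lambda^\top$ is nonsingular exactly when $\kappa\ne0$. In that case, let $\tilde S$ be the Jacobian of $\tilde P=P\circ\Psi^{-1}$ at $\Psi(U)$. Then $S=\tilde S(\lambda I+U\nabla\lambda^\top)$.

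Suppose $\tilde S$ is symmetric, and put $\sigma=U^\top\tilde SU$. We have
$$w=\kappa\tilde SU,\qquad U^\top SU=\kappa\sigma,\qquad U^\top S=\lambda U^\top\tilde S+\sigma\nabla\lambda^\top.$$
Substitution gives $H=\lambda(\tilde S-\tilde SUU^\top\tilde S/\sigma)$. Equivalently,
$$\lambda\tilde S=H+\frac{\lambda}{\kappa\,U^\top SU}\,ww^\top.\tag{7}$$

**Statement 1.** By Theorem 2, $\tilde S$ is symmetric and lies in $\mathcal C(\lambda U)=\mathcal C(U)$. In particular $\sigma\ge0$. Since $\kappa\sigma>0$, we get $\kappa>0$. Now apply (7).

**Statement 2.** Consider the one-form $\omega=\sum_iU_i\,dP_i$. It satisfies $\omega(v)=U^\top Sv$, so it is nonzero near $\bar U$. Also
$$d\omega(v,v')=v^\top Sv'-v'^\top Sv.$$
On $\ker\omega$ the matrices $S$ and $H$ agree. By symmetry of $H$, $d\omega$ vanishes there. The Frobenius theorem gives smooth functions $\lambda_0,C_0$ with $\lambda_0\omega=dC_0$, $\lambda_0(\bar U)=1$ and $C_0(\bar U)=0$.

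For $\zeta\in\mathbb R$, put $C=C_0+\zeta C_0^2/2$ and $\lambda=(1+\zeta C_0)\lambda_0$. Then $dC=\lambda\omega$. At $\bar U$ we have $\lambda=1$ and
$$\kappa=1+\langle\nabla\lambda_0,\bar U\rangle+\zeta\,\bar U^\top S\bar U.$$
Choose $\zeta$ so that $\kappa=1/(\beta\,\bar U^\top S\bar U)$. Then $\Psi$ is a local diffeomorphism fixing $\bar U$, and
$$d\big(\langle P,\Psi\rangle-C\big)=\langle P,d\Psi\rangle.$$
So $\tilde P$ is a gradient. By (7), its Jacobian at $\bar U$ is $H+\beta ww^\top$. Apply Theorem 2 to $\tilde P$.

**Statement 3.** We always have $HU=0$ and $U^\top H=0$. For $d=2$, this forces $H=h\,qq^\top$ with $q\perp U$, so $H$ is symmetric.

By strict NIAS, the two entries of $\bar U$ have opposite signs. We may therefore take $q$ strictly positive at $\bar U$, and $h>0$ there by assumption. Since $\langle w,\bar U\rangle>0$, the vectors $w$ and $q$ are linearly independent. For small $\beta>0$, the matrix $H+\beta ww^\top$ is thus positive definite with positive entries. By Corollary 1, it is interior to $\mathrm{CP}_2$, and statement 2 applies. ∎

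## Appendix F. Proof of Theorem 3

Let $Lv=(v_1\mathbf 1,\dots,v_m\mathbf 1)\in\mathbb R^d$. The shares of a joint law $P$ are $L^\top P$. We have $L^\top K(U)\subset K^{\rm sh}$, with equality when every $\Pi_b(U)$ contains a nonzero vector.

**Statement 1.** Given finitely many observations, take a model that generates them and form $\mathcal R$ as in Lemma 2. The function
$$f(v)=\max_{R\in\mathcal R}\{\langle P_R,U+Lv\rangle-C_R\}$$
is polyhedral and $1$-Lipschitz, and the observed shares are subgradients. By Lemma 2, each of its one-dimensional subdifferentials is parallel to a vector of $K^{\rm sh}$. This cone is closed and does not depend on the model. Apply Lemma 3.

**Statement 2.** Identify the states with the actions, and put
$$\bar P(x,a)=y_a(\bar v)\,\frac{1+\mathbf 1\{x=a\}}{m+2},\qquad\bar U(x,a)=\mathbf 1\{x=a\}-\mathbf 1\{x=0\}.$$
Let the prior be the state marginal of $\bar P$. Strict NIAS holds, and $L^\top\bar P=y(\bar v)$.

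The linear map $S\mapsto L^\top SL$ is onto the symmetric $m\times m$ matrices, and it sends $\mathcal C(\bar U)$ onto $\mathcal D$. It therefore sends interior onto interior [11, Theorem 6.6]. Choose $\bar S\in\operatorname{int}\mathcal C(\bar U)$ with $L^\top\bar SL=Dy(\bar v)$.

By symmetry of $Dy$, the shares are locally the gradient of a smooth function. Let $r(v-\bar v)$ be the second-order Taylor remainder of this function at $\bar v$. With $L^+$ a left inverse of $L$, set
$$F(U)=\langle\bar P,U-\bar U\rangle+\tfrac12(U-\bar U)^\top\bar S(U-\bar U)+r\big(L^+(U-\bar U)\big).$$
The demand $\nabla F$ satisfies the hypotheses of Theorem 2, and
$$L^\top\nabla F\big(\bar U+L(v-\bar v)\big)=y(v).$$
The resulting Wald problem, with underlying utility $\bar U-L\bar v$, generates $y$ near $\bar v$.

**Statement 3.** Extend $g\in\mathbb R^m$ by $g_0=-\sum_{a\ge1}g_a$. Then $g\in K^{\rm sh}$ exactly when at most one of $g_0,\dots,g_m$ is negative. With at most three coordinates, either $g$ or $-g$ has this property. So $\mathcal D$ is the positive semidefinite cone.

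With four or more coordinates, take $g$ with two positive and two negative coordinates. Any decomposition of $gg^\top$ into outer products uses only multiples of $g$. Hence $gg^\top\notin\mathcal D$.

**Inequality (2).** It suffices to check $D=gg^\top$ with $g\in K^{\rm sh}$. Since $(g_0+g_1)^2=(g_2+g_3)^2$, the inequality is symmetric in the two pairs. We may therefore assume that $g_0\le0$ and $g_1,g_2,g_3\ge0$. Then
$$4(g_0g_1+g_2g_3)\le4g_2g_3\le(g_2+g_3)^2=(g_0+g_1)^2.\qquad∎$$
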